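# Certifying causal brain features and stimulation effects with a single self-coupling bound per feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a passive recording proves that stimulating a brain feature will change a later behavioural response. The features are recorded in continuous time, each has its own Brownian noise and a drift of finite energy, and stimulation is added to the drift. Hidden confounders, mediators and feedback are otherwise unrestricted, and faithfulness is not assumed. We prove that the power of the hidden input to a feature equals the gap between its apparent and its true *self-coupling*, the strength of the edge from its own previous state. A known lower bound on the self-coupling therefore constrains total causal effects.

For a response with finitely many values we obtain one inequality per feature. If it holds, explicit stimulation protocols change the response in every compatible model. If it holds for no feature, some compatible model has no effect at all. For Gaussian data we determine the exact set of possible first-order effects, all provable causes, and the best guaranteed weak stimulation. The results hold through an unknown overcomplete lead field, given reciprocity and equal source noise. For Lipschitz networks with known derivative bounds we give a finite-sample test. For directly recorded leaky units with bounded input and no other self-connection, the observed law determines the self-coupling itself.

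## 1 Introduction

Conditional independence (CI) tests can reveal causes even when common causes are hidden. Mastakouri, Schölkopf and Janzing [1] use the fact that the previous state $P^i$ of a brain feature causes its current state $M^i$. Under faithfulness, $M^i\not\perp\!\!\!\perp R$ and $P^i\perp\!\!\!\perp R\mid M^i$ then imply that $M^i$ causes a later response $R$; compare [2]. These conditions miss confounded causes. Their extension to time series [3] is complete only for direct, unconfounded causes, under restrictions that include memoryless hidden parents of the target.

Electroencephalography (EEG) is far from that setting. Almost all neurons are hidden, they have memory, and every path to behaviour passes through some of them. Moreover, an electrode records a mixture of sources, so it is unclear what calling it a cause means.

The motivation of [1] is personalised brain stimulation. This requires the *total* effect of injected current on behaviour, with a guaranteed sign. Reciprocity says that the matrix mapping sources to electrodes also maps electrode currents to fields at the sources, after transposition [4]. It has been used to target active regions [5]. It does not tell us whether an active region causes anything.

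Here we show that the edge $P^i\to M^i$ answers this question once its strength is bounded from below. We work in continuous time, with features that have their own Brownian noise and receive stimulation additively.

- The gap between the apparent and the true strength of this edge measures the hidden input to the feature. Absence of confounding becomes one equation (Theorem 1).
- For a response with finitely many values, either explicit protocols provably change it, or the data are compatible with no effect at all (Theorem 2).
- For a square-integrable response, soft thresholding gives a waveform with a guaranteed effect. For Gaussian data the guarantee is optimal to first order, and the waveform is supported on exactly the provable causes (Theorem 3).
- In Lipschitz networks with known derivative bounds, one regression per feature gives a test that is valid in finite samples and for dependent trials (Theorem 4).

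## 2 Methods

### 2.1 Definitions and notations

A trial lasts from $0$ to $T$. We observe a continuous process $X=(X^1,\dots,X^n)$ with $E|X_0|^2<\infty$, and then a response $R$. The *observed law* is the law of $(X,R)$. The recorded past is $\mathcal G_t=\sigma(X_u:u\le t)$, and all filtrations are augmented as usual. For a window $[t,t+h]$ we write
$$P^i=X^i_t,\qquad M^i=X^i_{t+h}.$$
Limits as $h\downarrow0$ are taken in $L^1(0,T)$, with functions set to zero for $t>T-h$. Relations between functions of $t$ are meant almost everywhere.

A *representation* of $X$ consists of a hidden random element $\Xi$ that includes $X_0$, the filtration $\mathcal F_t=\sigma(\Xi)\vee\mathcal G_t$, a standard $\mathcal F$-Brownian motion $W$ and an $\mathcal F$-progressive drift $b$, such that
$$dX_t=b_t\,dt+dW_t,\qquad E\int_0^T|b_t|^2dt<\infty. \tag{1}$$
Unit noise is a normalisation, since a constant noise covariance can be read off the quadratic variation. Put
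$$\hat b_t=E[b_t\mid\mathcal G_t],\qquad e_t=b_t-\hat b_t,\qquad \nu_t=W_t+\int_0^te_u\,du.$$
We call $e$ the *hidden input*. The *innovation* $\nu$ is a $\mathcal G$-Brownian motion (Appendix A.1). Thus $dX=\hat b\,dt+d\nu$ is a representation with no hidden input, and it depends only on the observed law.

A *protocol* is a $\mathcal G$-progressive process $v$ in $\mathbb R^n$ whose energy $\int_0^T|v|^2dt$ is bounded by a constant. It may react to the recording. A *waveform* is a deterministic protocol. We write $\mathcal E(v,W)=\exp(\int v\cdot dW-\frac12\int|v|^2dt)$. Integrals without limits run over $[0,T]$.

### 2.2 Formal problem description

**Assumption (1).** *$X$ has a representation, and $R$ is $\mathcal F_T$-measurable.*

So $b_t$ is a function of $\Xi$ and the recorded past, and $R$ is a function of $(\Xi,X)$. These are the structural equations after all hidden processes have been solved for. The element $\Xi$ holds their initial states and noises.

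**Assumption (2).** *Under a protocol $v$, the trial has law $\mathbb P_v=\mathcal E(v,W)\,\mathbb P$.*

By Girsanov's theorem, this says that stimulation adds $v\,dt$ to (1) and leaves the structural equations and the law of $\Xi$ unchanged. Feature $i$ is a *cause* of $R$ if some protocol acting only on coordinate $i$ changes the law of $R$. The cause may be direct or indirect.

For a waveform of energy $\kappa^2$, the variable $\mathcal E(v,W)-1-\int v\cdot dW$ has mean zero and variance $e^{\kappa^2}-1-\kappa^2$. Hence, for $Y\in L^2$,
$$\Big|E_vY-EY-E\Big[Y\!\int v\cdot dW\Big]\Big|\le \operatorname{sd}(Y)\,(e^{\kappa^2}-1-\kappa^2)^{1/2}. \tag{2}$$

Let $w^i=W^i_{t+h}-W^i_t$ and
$$a_i^h(t)=\frac2{h^2}\Big(E[(M^i-P^i)\,w^i]-h\Big).$$
By (2), a push of total size $\varepsilon$ on feature $i$, spread evenly over the window, moves $EM^i$ by $\varepsilon(1+ha^h_i/2)+O(\varepsilon^2)$.

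**Assumption (3).** *The self-couplings $a_i=\lim_{h\downarrow0}a_i^h$ exist.*

For example, a leaky unit with time constant $\tau$ has $a_i=-1/\tau$ (Section 2.3).

**Assumption (4).** *For each $i$ in a set $S$ of features, we know a function $\underline a_i\in L^1(0,T)$ with $a_i\ge\underline a_i$.*

A model is *compatible* if it satisfies Assumptions 1–4 with these bounds and has the given observed law.

**Lemma 1.** *In every representation,*
$$\frac{E\operatorname{Var}(M^i\mid\mathcal F_t)-h}{h^2}-a_i^h\to0,\qquad \frac{E\operatorname{Var}(M^i\mid\mathcal G_t)-h}{h^2}-a_i^h\to E(e^i_t)^2.$$

*Proof.* Let $\bar b_t=h^{-1}\int_t^{t+h}b^i_u\,du$. Then $M^i-P^i=w^i+h\bar b_t$ and $h^2a^h_i=2hE[w^i\bar b_t]$. Let $\mathcal K$ be $\mathcal F$ or $\mathcal G$. Since $E[w^i\mid\mathcal K_t]=0$,
$$E\operatorname{Var}(M^i\mid\mathcal K_t)=h+h^2a_i^h+h^2E\big(\bar b_t-E[\bar b_t\mid\mathcal K_t]\big)^2.$$
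We have $\bar b\to b^i$ in $L^2(dt\times\mathbb P)$, and conditional expectation is a contraction. So the last bracket converges in that space, to $0$ for $\mathcal F$ and to $e^i$ for $\mathcal G$. $\square$

Define the *apparent self-coupling* and, for $i\in S$, the *confounding budget*:
$$\hat a_i=\lim_{h\downarrow0}\frac{E\operatorname{Var}(M^i\mid\mathcal G_t)-h}{h^2},\qquad \Delta_i=\hat a_i-\underline a_i.$$
An analyst who ignores confounding predicts the stimulated law to be $\hat{\mathbb P}_v=\mathcal E(v,\nu)\,\mathbb P$. This is a continuous-time form of the g-formula [6, 7].

**Theorem 1.** *Assume 1–3.*

*(a) The limit $\hat a_i$ exists. Every representation with the same law of $X$ has self-couplings, and they satisfy*
$$\hat a_i(t)-a_i(t)=E(e^i_t)^2. \tag{3}$$

*(b) The g-formula gives the correct law of $(X,R)$ for all protocols on feature $i$ if and only if $\hat a_i=a_i$.*

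*(c) Under Assumption 4, every protocol on $S$ of energy at most $\kappa^2$ satisfies*
$$d_{TV}(\mathbb P_v,\hat{\mathbb P}_v)\le\frac{\kappa e^{\kappa^2/2}}2\Big(\sum_{i\in S}\int\Delta_i\,dt\Big)^{1/2}.$$

*Proof.* (a) By Lemma 1, either of the limits $a_i,\hat a_i$ exists if the other does, and then (3) holds. The limit $\hat a_i$ depends only on the law of $X$.

(b) If $\hat a_i=a_i$, then $e^i=0$, so $\nu^i=W^i$ and the two densities coincide. Conversely, suppose the laws agree. Applying (2) to both $W$ and $\nu$ with small constant pushes shows that $a_i^h$ is the same in the true and in the innovation representation. In the latter its limit is $\hat a_i$, by (3).

(c) The logarithms of the two densities differ by $\int v\cdot e\,dt$. By (3), this has $L^2$ norm at most $\kappa(\sum_{i\in S}\int\Delta_i)^{1/2}$. Each density has $L^2$ norm at most $e^{\kappa^2/2}$. Apply $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ and the Cauchy–Schwarz inequality. $\square$

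To find causes, we ask how much better $M^i$ can be predicted once the response is known:
$$\tilde a_i=\lim_{h\downarrow0}\frac{E\operatorname{Var}(M^i\mid\mathcal G_t,R)-h}{h^2},\qquad I_i=\hat a_i-\tilde a_i.$$
Our criterion for feature $i\in S$ is
$$\tilde a_i<\underline a_i,\quad\text{equivalently}\quad I_i>\Delta_i,\quad\text{on a set of times of positive measure.} \tag{4}$$

**Theorem 2.** *Assume 1–4, and let $R$ take finitely many values $r$, with probabilities $p_r>0$. Then the limits $\tilde a_i$ exist, and the following hold.*

*(a) If (4) holds for $i$, then feature $i$ is a cause of $R$. More precisely, for each $\eta>0$ there are protocols $v^r$ on feature $i$, computed from the observed law and $\underline a_i$, such that every compatible model satisfies*
$$\sum_rp_r\log\frac{\mathbb P_{v^r}(R=r)}{p_r}\ \ge\ \frac12\int\big(\sqrt{I_i}-\sqrt{\Delta_i}\big)_+^2\,dt-\eta. \tag{5}$$

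*(b) If (4) holds for $i$ and $R\in\{0,1\}$, then a single protocol computed from the same information raises the probability of $R=1$ in every compatible model, by an amount bounded away from zero.*

*(c) If (4) holds for no $i\in S$, then there is a compatible model in which no protocol changes the law of $R$. It can be chosen with $a_i=\underline a_i$ for all $i\in S$.*

*Proof.* By martingale representation (Appendix A.1),
$$q^r_t:=\mathbb P(R=r\mid\mathcal G_t)=q_0^r+\int_0^t\gamma^r\cdot d\nu.$$
Itô's formula for $(q^r+\varepsilon)\log(q^r+\varepsilon)$ bounds $E\int|\gamma^r|^2/(q^r+\varepsilon)\,dt$ uniformly in $\varepsilon\in(0,1]$. So $\gamma^r=0$ where $q^r=0$. Put $\psi^r=\gamma^r/q^r$, with $0/0=0$, and $\psi=\psi^R$. The same bound gives $E\int|\psi|^2dt<\infty$. For every protocol $v$, the Itô isometry gives
$$E\Big[1_{R=r}\int v\cdot d\nu\Big]=E\int v\cdot\gamma^r\,dt=E\Big[1_{R=r}\int v\cdot\psi\,dt\Big]. \tag{6}$$

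Take $v=1_A1_{(u,t]}$ on one coordinate, with $A\in\mathcal G_u$. Then (6) shows that $W'=\nu-\int_0^\cdot\psi\,dt$ is a martingale for $\mathcal G_t\vee\sigma(R)$. By Lévy's theorem it is a Brownian motion. Hence
$$\Xi'=(X_0,R),\qquad dX=(\hat b+\psi)\,dt+dW' \tag{7}$$
is a representation. Its hidden input is $\psi$, because $E[\psi_t\mid\mathcal G_t]=\sum_r\gamma^r_t=0$. By Theorem 1(a) and Lemma 1, the limit $\tilde a_i$ exists, it is the self-coupling of (7), and $I_i(t)=E(\psi^i_t)^2$.

(c) By hypothesis $\tilde a_i\ge\underline a_i$ on $S$, so (7) is a compatible model. In it $R$ is known at time $0$, and every $\mathcal E(v,W')$ has conditional mean one given time $0$. So no protocol changes the law of $R$.

To obtain equality, apply Lemma 2 of Appendix A.2 once for each $i\in S$. Use a fresh normal variable, $c_i=(\tilde a_i-\underline a_i)^{1/2}$, and $c_j=0$ for $j\ne i$. This lowers the $i$th self-coupling to $\underline a_i$, and $R$ remains known at time $0$.

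(a) Fix any compatible model. Apply Jensen's inequality to $\mathbb P_v(R=r)/p_r=E[\mathcal E(v,W)\mid R=r]$. With $dW=d\nu-e\,dt$ and (6), this gives
$$p_r\log\frac{\mathbb P_v(R=r)}{p_r}\ge E\Big[1_{R=r}\int\big(v\cdot(\psi-e)-\tfrac12|v|^2\big)dt\Big]. \tag{8}$$
Let $\mu=(1-\sqrt{\Delta_i/I_i})_+$, with $\mu=0$ where $I_i=0$. On feature $i$ use
$$v^r=\mu\,\psi^{r,i}\,1\{|\psi^{r,i}|\le K\}.$$
Put $I_K(t)=E[(\psi_t^i)^2\,1\{|\psi_t^i|\le K\}]$. Sum (8) over $r$, and use Cauchy–Schwarz with $E(e^i_t)^2\le\Delta_i(t)$. The left side of (5) is then at least
$$\int\big(\mu I_K-\mu\sqrt{I_K\Delta_i}-\tfrac12\mu^2I_K\big)\,dt.$$
This does not depend on the model. By dominated convergence it tends to $\frac12\int(\sqrt{I_i}-\sqrt{\Delta_i})_+^2dt>0$ as $K\to\infty$. This proves (5), and for small $\eta$ some $v^r$ must change the law of $R$.

(b) Write $q=q^1$ and $\ell=\gamma^{1,i}/(q(1-q))$, again with $0/0=0$. Then $\psi^i=\ell\,(R-q)$. Let $\ell_K=\ell\,1\{|\ell|\le K\}$ and $J_K=E[\ell_K^2q(1-q)]$. Since $J_K\uparrow I_i$, the set $A=\{t:J_K>\Delta_i\}$ has positive measure for some $K$. At almost every time,
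$$E[R\ell_K\psi^i]=J_K,\qquad E[R\ell_Ke^i]=E[(R-q)\ell_Ke^i]\le\sqrt{J_K\Delta_i}.$$
Take $r=1$ and $v=\varepsilon\ell_K1_A$ in (8). The right side is at least
$$\varepsilon\int_A\big(J_K-\sqrt{J_K\Delta_i}\big)\,dt-\tfrac12\varepsilon^2K^2T.$$
This does not depend on the model, and it is positive for small $\varepsilon$. $\square$

Taking $S=\{i\}$ shows that (4) is necessary and sufficient for certifying feature $i$ from its own bound. Taking $S=\emptyset$ shows that without some side information no cause of such a response can be certified under Assumptions 1–3.

The two sides of (4) are information rates. The quantity $\frac12\sum_i\int(\hat a_i-a_i)$ is the mutual information between the recording and $\Xi$ given $X_0$, by (3) and [8]. The quantity $\frac12\sum_i\int I_i$ is the corresponding information about $R$ [9]. A feature is thus certified when it reveals more about the response than its hidden inputs could have told it.

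### 2.3 Networks recorded through a lead field

Consider any number $m$ of sources, with
$$dZ_t=\big(\beta(t,Z_t,\xi)+L^\top v_t\big)dt+dB_t,\qquad X=LZ,\qquad LL^\top=\mathrm{Id}_n. \tag{9}$$
Here $B$ is a standard Brownian motion independent of $(\xi,Z_0)$. The drift $\beta$ is measurable and $C^1$ in $z$, with $\|D_z\beta\|\le\Lambda$ in operator norm, and $E|Z_0|^2+E\int|\beta(t,0,\xi)|^2dt<\infty$. The response is any function of $\xi$ and the path of $Z$.

The lead field $L$, with rows $l_i^\top$, is unknown. The condition $LL^\top=\mathrm{Id}_n$ is obtained by whitening the electrodes with their quadratic covariation. The input $L^\top v$ expresses reciprocity for sources of equal noise and equal sensitivity. If the $l_i$ are coordinate vectors, the features are directly recorded sources.

**Proposition 1.** *Model (9) satisfies Assumptions 1–3, with $a_i(t)=E[\,l_i^\top D_z\beta(t,Z_t,\xi)\,l_i]$.*

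*Proof.* Let $\Pi=\mathrm{Id}-L^\top L$, $W=LB$ and $\Xi=(\xi,Z_0,\Pi B)$. Then $W$ is a Brownian motion independent of $\Xi$. The hidden part $H=\Pi Z$ solves
$$dH=\Pi\beta(t,L^\top X+H,\xi)\,dt+\Pi\,dB.$$
This equation is Lipschitz and does not contain $v$. So $H$, and with it $b=L\beta$, is an adapted function of $(\Xi,X)$. Gronwall's inequality gives finite energy. Under $\mathcal E(v,W)\mathbb P$ the process $B-L^\top\int_0^\cdot v\,dt$ is Brownian, which gives (9) with stimulation. Thus Assumptions 1 and 2 hold.

Fix a window with $\Lambda h\le1$. On it, write $W^i_{t+u}-W_t^i=u\zeta/\sqrt h+\text{bridge}$, where $\zeta=w^i/\sqrt h$ is standard normal and independent of the bridge. Hold all other randomness fixed. Then
$$\frac{\partial M^i}{\partial\zeta}=\frac1{\sqrt h}\int_t^{t+h}l_i^\top\Phi(t+h,u)\,l_i\,du,$$
where $\Phi$ is the fundamental matrix of $D_z\beta$ along the path. Its series expansion gives
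$$\Big\|\Phi(t+h,u)-\mathrm{Id}-\int_u^{t+h}D_z\beta\Big\|\le\Lambda^2(t+h-u)^2.$$
With $j_u=l_i^\top D_z\beta(u,Z_u,\xi)\,l_i$, we obtain
$$\Big|\sqrt h\,\frac{\partial M^i}{\partial\zeta}-h-\int_t^{t+h}(u-t)\,j_u\,du\Big|\le\frac{\Lambda^2h^3}3. \tag{10}$$
Gaussian integration by parts gives $E[(M^i-P^i)w^i]=\sqrt h\,E[\partial M^i/\partial\zeta]$. So $a_i^h$ is a weighted average of $Ej_u$ over the window, up to $O(h)$. It converges to $Ej_t$ in $L^1$. $\square$

In particular, if $D_z\beta+D_z\beta^\top\succeq-2\lambda\,\mathrm{Id}$, then $\underline a_i=-\lambda$ is valid for every lead field. In a standard neural model, no bound needs to be supplied.

**Proposition 2.** *In (9), let feature $i$ be the directly recorded source $Z^i$, with $\beta_i=-\lambda_iz_i+f_i$. Suppose $\lambda_i$ is an unknown constant, and $f_i$ is unknown, bounded and does not depend on $z_i$. Then $a_i=-\lambda_i$, and the observed law determines $\lambda_i$.*

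*Proof.* Proposition 1 gives $a_i=-\lambda_i$. We have $X^i_T=e^{-\lambda_iT}X^i_0+G+Y$, where $Y$ is bounded and $G$ is independent of $X_0$, centred and normal, with variance $s^2=\int_0^Te^{-2\lambda_iu}du$. Hence, almost surely,
$$x^{-2}\log\mathbb P(X^i_T>x\mid X_0^i)\to-\frac1{2s^2}\qquad(x\to\infty).$$
The variance $s^2$ is strictly decreasing in $\lambda_i$. $\square$

For such a feature, the observed law alone determines the power of the hidden input, decides whether the g-formula is correct, and decides (4).

## 3 Results

### 3.1 The possible effects and the best waveform

Let $R$ be real with $ER^2<\infty$, and let $S=\{1,\dots,n\}$. Define the *effect curve* $\theta$ and its observed counterpart $\hat\theta$ in $L^2([0,T];\mathbb R^n)$ by requiring, for all waveforms $v$,
$$\langle\theta,v\rangle=E\Big[R\int v\cdot dW\Big],\qquad\langle\hat\theta,v\rangle=E\Big[R\int v\cdot d\nu\Big].$$
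By (2), $\langle\theta,v\rangle$ is the total first-order effect of $v$ on $ER$.

Put $\rho(t)=E\operatorname{Var}(R\mid\mathcal G_t)$ and $V^\theta(t)=\rho(t)-\int_t^T|\theta|^2du$. Define
$$\Theta=\big\{\theta\in L^2:\ V^\theta\ge0,\ \ (\hat\theta_i-\theta_i)^2\le\Delta_iV^\theta\ \text{ for all }i\big\}.$$
For a function $V\ge0$, let $\theta[V]$ be the soft-thresholded curve
$$\theta[V]_i=\operatorname{sign}(\hat\theta_i)\big(|\hat\theta_i|-\sqrt{\Delta_iV}\big)_+.$$
Start from $V_0=\rho$ and iterate $V_{k+1}=V^{\theta[V_k]}$.

**Theorem 3.** *Assume 1–4, with bounds for all features and $ER^2<\infty$. The functions $V_k$ decrease to a limit $V^*\ge0$. Put $\theta^*=\theta[V^*]$.*

*(a) In every compatible model, $\theta\in\Theta$ and $\theta_i\theta_i^*\ge(\theta_i^*)^2$ for all $i$. Hence every feature with $\theta_i^*\not\equiv0$ is a cause. If $\theta^*\neq0$, the waveform $\kappa\theta^*/\|\theta^*\|$ raises $ER$ by at least*
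$$\kappa\|\theta^*\|-\operatorname{sd}(R)\,(e^{\kappa^2}-1-\kappa^2)^{1/2}=\kappa\|\theta^*\|-O(\kappa^2).$$

*(b) If $(X,R)$ is Gaussian, every $\theta\in\Theta$ is the effect curve of a compatible model. There is one such model in which no feature with $\theta^*_i\equiv0$ is a cause, and no protocol of energy at most $\kappa^2$ raises $ER$ by more than $\kappa\|\theta^*\|$.*

*Proof.* (a) Let $m_t=E[R\mid\mathcal F_t]-E[R\mid\mathcal G_t]$. Since $d\nu-dW=e\,dt$ and $E[e_t\mid\mathcal G_t]=0$,
$$\hat\theta_i(t)-\theta_i(t)=E[Re^i_t]=E[m_te^i_t].$$
The variable $\int_t^T\theta\cdot dW$ has squared norm $\int_t^T|\theta|^2$. Its inner product with $R-E[R\mid\mathcal F_t]$ has the same value. So $E\operatorname{Var}(R\mid\mathcal F_t)\ge\int_t^T|\theta|^2$, and
$$Em_t^2=\rho(t)-E\operatorname{Var}(R\mid\mathcal F_t)\le V^\theta(t).$$
Cauchy–Schwarz and (3) now give $\theta\in\Theta$. In particular, $\Theta$ is nonempty.

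Take any $\theta\in\Theta$. If $V^\theta\le V_k$, then $|\theta_i|\ge|\theta[V_k]_i|$, so $V^\theta\le V_{k+1}$. By induction, $0\le V^\theta\le V_k$ for all $k$. The iteration preserves order and $V_1\le V_0$, so $V_k\downarrow V^*\ge V^\theta$. Dominated convergence gives $V^*=V^{\theta^*}$, and hence $\theta^*\in\Theta$.

Finally, $|\hat\theta_i-\theta_i|\le\sqrt{\Delta_iV^*}$ implies $\theta_i\theta_i^*\ge(\theta_i^*)^2$. The remaining claims follow from (2).

(b) By Lemma 3 of Appendix A.3,
$$R=E[R\mid\mathcal G_0]+\int\hat\theta\cdot d\nu+\sqrt{\rho(T)}\,\zeta,\qquad\rho(t)=\rho(T)+\int_t^T|\hat\theta|^2du, \tag{11}$$
with $\zeta$ standard normal and independent of $\mathcal G_T$.

Fix $\theta\in\Theta$ and put $s=\sqrt{V^\theta}$. Let $c=(\hat\theta-\theta)/s$ where $s>0$, and $c=0$ elsewhere. Then $\hat\theta-\theta=sc$ and $c_i^2\le\Delta_i$. Moreover,
$$(V^\theta)'=|\theta|^2-|\hat\theta|^2=-s\,(2\theta\cdot c+s|c|^2).$$
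Differentiate $\sqrt{V^\theta+\varepsilon}$ and let $\varepsilon\downarrow0$. By dominated convergence, $s$ is absolutely continuous, with $s'=-\theta\cdot c-\frac12s|c|^2$.

Apply Lemma 2 to the innovation representation, with this $c$ and $\zeta$. It gives a representation with $dW=d\nu-cg\,dt$, where
$$dg=\tfrac12|c|^2g\,dt-c\cdot d\nu,\qquad g_T=\zeta.$$
Its final $\sigma$-field contains $\zeta$, and hence $R$. Its self-couplings are $\hat a_i-c_i^2\ge\underline a_i$. So it is a compatible model. The product rule gives
$$d(sg)=-\theta\cdot c\,g\,dt-sc\cdot d\nu=\theta\cdot dW-\hat\theta\cdot d\nu.$$
Integrating and substituting in (11),
$$R=E[R\mid\mathcal G_0]+s(0)g_0+\int\theta\cdot dW.$$
The first two terms are known at time $0$, so the effect curve is $\theta$.

Under $\mathbb P_v$, the process $W-\int_0^\cdot v\,dt$ is Brownian. So $R-\int\theta\cdot v\,dt$ has the unstimulated law of $R$. Taking $\theta=\theta^*$ proves the last claim. $\square$

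**Example.** Let $T=1$, and let $U$ and $\epsilon$ be independent standard normal variables, independent of $W$. Put
$$X_t=Ut+W_t,\qquad R=\int_0^1X_t\,dt+\frac U2+\epsilon.$$
Here $U$ is a hidden confounder with perfect memory, and the integral is a hidden mediator. For all $0<u<t\le1$ we have $\operatorname{Cov}(X_u,R\mid X_t)=u(t-u)/2>0$. So the conditions of [1] fail at every such pair of time stamps.

With $\underline a=a=0$, we find
$$\Delta(t)=\frac1{1+t},\qquad \hat\theta(t)=1-t+\frac{1-t+t^2/2}{1+t},\qquad V^*\le\operatorname{Var}R=\frac73.$$
Since $\hat\theta(0)=2>\sqrt{7/3}$, we have $\theta^*>0$ near $t=0$. Weak positive stimulation early in the trial therefore raises $ER$ in every compatible model.

### 3.2 A finite-sample test

Suppose each of $N$ trials follows (9), where $\xi$ includes all earlier trials. The mechanism may change between trials, for instance through learning. Suppose we know $\Lambda$ and constants $\lambda_i$ with $l_i^\top D_z\beta\,l_i\ge-\lambda_i$ everywhere. Fix a window with $\Lambda h\le1$ and
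$$\sigma_{i,h}:=\sqrt h\,\big(1-\lambda_ih/2-\Lambda^2h^2/3\big)>0.$$

---

**Algorithm 1:** Certify causes of $R$

**Input:** $N$ trials, a window, the constants $\sigma_{i,h}$ and a level $\alpha\in(0,1)$.

For each feature $i$:

1. For $k=1,\dots,N$, compute a prediction $\hat M^i_k$ from the earlier trials, the response $R_k$ and the recording of trial $k$ up to time $t$. For example, regress $M^i$ on $(P^i,R)$ in the earlier trials.
2. Compute $Q_i=\sum_k(M^i_k-\hat M^i_k)^2/\sigma_{i,h}^2$.
3. Select $i$ if $Q_i$ is below the $\alpha$-quantile of $\chi^2_N$.

---

Draw an arrow from one source to another if the drift of the second depends on the first. Draw an arrow from a source to $R$ if $R$ depends on its path.

**Theorem 4.** *In this setting, suppose that in no trial does a source in the support of $l_i$ have a directed path to $R$. Then feature $i$ is selected with probability at most $\alpha$, for every $N$, $m$ and prediction rule.*

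*Conversely, suppose the trials are i.i.d., $R$ has finitely many values, and (4) holds with $\underline a_i=-\lambda_i$. Then some window has $E\operatorname{Var}(M^i\mid\mathcal G_t,R)<\sigma_{i,h}^2$. On it, any prediction rule whose average squared error converges in probability to this value selects $i$ with probability tending to one.*

*Proof.* The ancestors of $R$ form a closed subsystem on which $l_i$ vanishes. So $R$ is a function of $\xi$, $Z_0$ and $B-l_iW^i$.

In trial $k$, condition on these variables, on $W^i$ up to time $t$, and on its bridge in the window. Then $\hat M^i_k$ is fixed. By (10), $M^i_k$ is an increasing function of the standard normal variable $\zeta$, with slope at least $\sigma_{i,h}$. The event $|M^i_k-\hat M^i_k|\le\sigma_{i,h}x$ therefore confines $\zeta$ to an interval of length $2x$. Its probability is at most $\mathbb P(|\zeta|\le x)$.

Thus each summand of $Q_i$ stochastically dominates $\chi^2_1$ given the earlier trials. Replacing the summands from the last to the first shows that $Q_i$ dominates $\chi_N^2$.

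For the converse, note that $(\sigma_{i,h}^2-h)/h^2\to-\lambda_i$. The $L^1$ convergence defining $\tilde a_i$, together with (4), gives the required window. On it, $Q_i/N$ tends to a limit below $1$, while the quantile divided by $N$ tends to $1$. $\square$

## 4 Discussion

**Improvements upon previous methods.** The criteria of [1, 2, 3] need faithfulness and an independence that confounding of the cause destroys. Local independence methods describe continuous-time graphs up to Markov equivalence [10]. Short-time correlations have been used to recover direct couplings in partially observed networks [11]. The results here concern signed total effects, through hidden mediators and in the presence of confounders with memory. They come with converses, and they concern the intervention that electrodes can deliver. They do not contain the theorem of [1], since they replace faithfulness by different assumptions.

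**Neither an instrument nor a free sensitivity parameter.** Instrumental variable methods in continuous time [12] need an observed exogenous process. The noise $W$ is exogenous but unobserved, and (3) measures its distance from the observed innovation. Omitted-variable analysis bounds bias by a product of two residual norms [13, 14]. The first step of Theorem 3(a) is a dynamic form of that argument. There the residual on the treatment side is postulated. Here the self-coupling bounds it, and under Proposition 2 the observed law determines it.

**Earlier ideas used here.** Known or equal noise variances identify graphs without hidden variables [15, 16]. Lemma 1 is related to identities between correlation, response and force variance in statistical physics [17, 18]. The noise floor in Theorem 4 is related to the fluctuation–response inequality [19]. Using neural noise as a perturbation for gradient estimation is the idea of [20]. The drift $\psi$ and Lemma 2 come from the theory of enlargement of filtrations [9], and the extremal Gaussian model resembles Kyle's insider [21].

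**Scope of the results.** We assume a continuous recording without sensor noise, and we report no experiments. When source noises differ, the sources can be rescaled and the conclusions about directed paths remain valid. For mixed recordings, however, $L^\top v$ is then the physical input only if each source's sensitivity is proportional to its noise variance. A loose bound or a strong hidden input can leave nothing to certify. The converses refer to all models satisfying Assumptions 1–4, so more may be provable in a narrower class such as (9). Proposition 2 uses tails and gives no rate of estimation.

**Contribution.** Under Assumptions 1–3, the edge from a feature's previous state measures its confounding. A lower bound on that edge turns passive recordings into guarantees about stimulation. We determined exactly when such a guarantee exists for a response with finitely many values, and its best first-order size for Gaussian data.

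## A Supplementary material

### A.1 The innovation theorem

We use the following result of [22], applied conditionally on $X_0$. Under (1), the process $\nu=X-X_0-\int_0^\cdot\hat b\,dt$ is a $\mathcal G$-Brownian motion. Every square-integrable $\mathcal G$-martingale has the form $Y_t=Y_0+\int_0^t\gamma\cdot d\nu$, with $\gamma$ progressive for $\mathcal G$ and $E\int|\gamma|^2dt<\infty$.

### A.2 Adding a Gaussian hidden cause

**Lemma 2.** *Let $(\Xi,\mathcal F,W,b)$ be a representation with self-couplings $a_i$. Let $c\in L^2([0,T];\mathbb R^n)$ be deterministic, and let $\zeta$ be standard normal and independent of $\mathcal F_T$. There is a process $g$ with $g_T=\zeta$ and $dg=\frac12|c|^2g\,dt-c\cdot dW$ such that*
$$\Xi'=(\Xi,g_0),\qquad b'=b+cg,\qquad W'=W-\int_0^\cdot cg\,dt$$
*is a representation. Its self-couplings are $a_i-c_i^2$, and $\zeta$ is $\mathcal F'_T$-measurable.*

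*Proof.* Put $D_t=\exp(-\frac12\int_0^t|c|^2du)$ and
$$g_t=D_t^{-1}\Big(D_T\zeta+\int_t^TD_uc_u\cdot dW_u\Big).$$
This solves the stated equation. The variable $g_t$ is standard normal and independent of $\mathcal F_t$, and $\operatorname{Cov}(g_u,g_t)=D_u/D_t$ for $u\ge t$. Since $g_0=D_tg_t+\int_0^tDc\cdot dW$, we have $\mathcal F_t\vee\sigma(g_0)=\mathcal F_t\vee\sigma(g_t)$.

For $t'>t$, the pair $(W'_{t'}-W'_t,\,g_t)$ is centred Gaussian and independent of $\mathcal F_t$. Its cross-covariance is
$$\int_t^{t'}c_u\frac{D_u}{D_t}\,du-\int_t^{t'}c_u\operatorname{Cov}(g_u,g_t)\,du=0.$$
So $W'$ is an $\mathcal F'$-martingale, and by Lévy's theorem a Brownian motion. The drift $b'$ has finite energy. The new hidden input is $e+cg$, and its $i$th coordinate has second moment $E(e^i_t)^2+c_i(t)^2$. Now apply (3). $\square$

### A.3 Gaussian recordings

**Lemma 3.** *If $X$ has a representation and $(X,R)$ is Gaussian, then (11) holds. When $\rho(T)=0$, we adjoin an independent $\zeta$.*

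*Proof.* As in Lemma 1, $\int_0^t\hat b_u\,du$ is the $L^2$ limit of $\int_0^th^{-1}E[X_{u+h}-X_u\mid\mathcal G_u]\,du$. Hence $X$, $R$, $\nu$ and the martingale
$$Y_t=E[R\mid\mathcal G_t]-E[R\mid\mathcal G_0]-\int_0^t\hat\theta\cdot d\nu$$
are jointly Gaussian. By the definition of $\hat\theta$, we have $E[Y_t\nu_u]=E[Y_T\nu_{t\wedge u}]=0$ for all $t,u$. So $Y$ and $\nu$ are independent, and their covariation vanishes. By Appendix A.1, $Y=0$.

The residual $R-E[R\mid\mathcal G_T]$ is normal with variance $\rho(T)$ and independent of $\mathcal G_T$. This gives both identities in (11). $\square$
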